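# When Are Adaptive Learning Steps Free? The Expected Risk of Gradient Descent under Data-Dependent Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for gradient methods assume that the learning steps are fixed before the data are seen, yet steps are often computed from the training set. This paper determines, up to logarithmic factors, what that dependence can cost full-gradient descent on convex, $L$-Lipschitz, $\beta$-smooth losses. The steps may be any numbers in $(0,1/\beta]$ with a prescribed sum. Let $n$ be the sample size, $D$ the distance to a risk minimizer, and $\kappa=\beta D/L\ge1$. At the standard training horizon, the worst-case excess risk is

$$\tilde\Theta\Big(LD\big(n^{-1/2}+\min\{\kappa n^{-2/3},\,1/\kappa\}\big)\Big).$$

Adaptive steps are therefore free when $\kappa\lesssim n^{1/6}$ or $\kappa\gtrsim n^{1/2}$, even though uniform stability can fail. Between these thresholds the rate can fall to $n^{-1/3}$, or to $n^{-2/5}$ with the best early stopping. The lower bound only reorders full and halved steps according to the digits of the initial training loss.

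## Introduction

The expected risk of a gradient method is commonly bounded by adding its optimization error to its uniform stability (Hardt, Recht, and Singer 2016). For smooth convex losses, the stability proof rests on the fact that a short gradient step is nonexpansive. In their matrix approximation method ERMMA, Li et al. (2017) shrink some learning steps and rescale the steps by the current training error. They observe that the rescaled updates are still nonexpansive, and conclude that their risk bounds carry over.

This inference has a gap. Nonexpansiveness compares two runs that take the same step, and an adaptive rule may take different steps on neighboring samples. To isolate the issue, we use the full gradient and fix the sum of the steps in advance. There is then no sampling noise, no example can be favored over another, and training cannot be prolonged. Every schedule discretizes the same gradient flow over the same time interval. *Can the choice of discretization alone cause overfitting?*

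This paper shows that it can, but only in an intermediate range of smoothness. For the upper bound, we prove that all schedules together reach only $\exp(\tilde O(k))$ distinguishable models at resolution $D/k$. We also prove that each bit used to select among these models costs only $\tilde O(\beta D^2/n)$ in risk. For the lower bound, we build a smooth convex loss that stores the order of the steps in the iterate and later uses it to decode the training set. Finally, we show that a clipped version of ERMMA's normalization is stable at every level of smoothness.

## Problem Formulation

This section defines the learning problem and states the main result.

### Risk and Schedules

Let $S=(x_1,\dots,x_n)$ be an i.i.d. sample. Each loss $f(\cdot;x)$ is convex, $L$-Lipschitz and $\beta$-smooth on a Euclidean space of arbitrary dimension. Write

$$R_S(w)=\frac1n\sum_{i=1}^n f(w;x_i),\qquad R(w)=\mathbb E_x f(w;x).$$

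We assume that $R$ has a minimizer $w_*$ with $\|w_*\|\le D$, and we denote the excess risk by $\mathcal E(w)=R(w)-R(w_*)$.

**Definition 1.** A *schedule with horizon $\tau$* is a finite sequence $\alpha=(\alpha_0,\dots,\alpha_{T-1})$ in $(0,1/\beta]$ with sum $\tau$. Its output $w^\alpha$ is the last iterate of

$$w_0=0,\qquad w_{t+1}=w_t-\alpha_t\nabla R_S(w_t).$$

An *adaptive rule* selects the schedule, including $T$, as an arbitrary function of $S$.

Throughout, $n$ exceeds an absolute constant, $C$ and $c_0$ denote positive absolute constants, and

$$\kappa=\beta D/L\ge1,\qquad D/L\le\tau\le\sqrt n\,D/L. \tag{1}$$

A schedule chosen in advance has optimization error at most $D^2/(2\tau)$ relative to $w_*$. It has uniform stability at most $2L^2\tau/n$, because steps are nonexpansive and replacing one example changes $\nabla R_S$ by at most $2L/n$. The argument of Hardt, Recht, and Singer (2016) then gives

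$$\mathbb E\,\mathcal E(w^\alpha)\le\frac{D^2}{2\tau}+\frac{2L^2\tau}{n}\le\frac{5D^2}{2\tau}. \tag{2}$$

At the *standard horizon* $\tau=\sqrt nD/L$, this is the optimal rate $LD/\sqrt n$.

### Main Result

**Theorem 1.** *Let $\mathcal W$ be the supremum of the expected excess risk over all such problems and all adaptive rules with horizon $\tau$. Under (1),*

$$c_0\Big(\frac{D^2}{\tau}+\frac{\Psi}{\log n}\Big)\le\mathcal W\le C\Big(\frac{D^2}{\tau}+\Psi\log^2 n\Big),\qquad \Psi=\min\Big\{\frac{L^2}{\beta},\ \beta D^2\Big(\frac{L\tau}{nD}\Big)^{4/3}\Big\}.$$

The two bounds are proved as Theorems 2 and 3. Table 1 lists the resulting rates.

| Range of $\kappa$ | Standard horizon | Best horizon in (1) |
|---|---|---|
| $1$ to $n^{1/6}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{1/6}$ to $n^{1/3}$ | $\kappa n^{-2/3}$ | $\kappa^{3/7}n^{-4/7}$ |
| $n^{1/3}$ to $n^{2/5}$ | $1/\kappa$ | $\kappa^{3/7}n^{-4/7}$ |
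| $n^{2/5}$ to $n^{1/2}$ | $1/\kappa$ | $1/\kappa$ |
| above $n^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

Table 1: The value of $\mathcal W/(LD)$, up to logarithmic factors.

From now on we replace $f(w;x)$ by $(\beta/L^2)f(Lw/\beta;x)$, so that $L=\beta=1$. Condition (1) becomes $1\le D\le\tau\le D\sqrt n$. Put

$$\gamma=\tau/n,\qquad k_*=(D/\gamma)^{2/3}\in[n^{1/3},n^{2/3}].$$

Then $\Psi=\min\{1,D^2/k_*^2\}$ and $D^2/k_*^2=\gamma^2k_*$.

## A Risk Bound for All Schedules

We first reduce the set of schedules to a small net. We then bound the risk of each member of the net with high probability.

### Optimization Error Analysis

Write $g_t=\nabla R_S(w_t)$ and $\tau_t=\sum_{j<t}\alpha_j$, and define

$$\zeta=\nabla R_S(w_*),\qquad \hat D^2=D^2+\tau^2\|\zeta\|^2,$$

$$b(w;x)=f(w;x)-f(w_*;x)-\langle\nabla f(w_*;x),w-w_*\rangle\ge0.$$

Let $B_S(w)$ be the sample average of $b(w;\cdot)$. Since $\nabla R(w_*)=0$, we have $\mathbb E_x b(w;x)=\mathcal E(w)$ and $\mathbb E\hat D^2\le D^2+\tau^2/n\le2D^2$.

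The first lemma is a form of the standard potential argument.

**Lemma 1.** *Every schedule satisfies*

$$0\le\langle g_t-g_{t+1},g_t\rangle\le\|g_t\|^2-\|g_{t+1}\|^2 \tag{3}$$

*and*

$$\sum_{t<T}(\tau_{t+1}^2-\tau_t^2)\|g_{t+1}\|^2+2\tau B_S(w_T)+\|w_T-w_*+\tau\zeta\|^2\le\hat D^2. \tag{4}$$

*In particular, $B_S(w_T)\le\hat D^2/(2\tau)$ and $\|w_T-w_*\|\le2\hat D$.*

*Proof.* Co-coercivity and $\alpha_t\le1$ give $\langle g_t-g_{t+1},g_t\rangle\ge\|g_t-g_{t+1}\|^2$. Combined with the identity

$$\|g_t\|^2-\|g_{t+1}\|^2=2\langle g_t-g_{t+1},g_t\rangle-\|g_t-g_{t+1}\|^2,$$

this proves (3). Convexity and smoothness also give

$$R_S(w_t)-R_S(w_{t+1})\ge\alpha_t\langle g_{t+1},g_t\rangle+\tfrac12\|g_t-g_{t+1}\|^2\ge\tfrac{\alpha_t}2\big(\|g_t\|^2+\|g_{t+1}\|^2\big).$$

Let $\Phi_t=2\tau_t(R_S(w_t)-R_S(w_*))+\|w_t-w_*\|^2$. Using $R_S(w_t)-R_S(w_*)\le\langle g_t,w_t-w_*\rangle$ and then $\|g_{t+1}\|\le\|g_t\|$, we get

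$$\Phi_{t+1}-\Phi_t\le-\alpha_t\tau_{t+1}\big(\|g_t\|^2+\|g_{t+1}\|^2\big)+\alpha_t^2\|g_t\|^2\le-(\tau_{t+1}^2-\tau_t^2)\|g_{t+1}\|^2.$$

Sum over $t$, use $\Phi_0\le D^2$, and add $\tau^2\|\zeta\|^2$ to both sides. □

### Discretization Analysis

The gradient flow $\dot v=-\nabla R_S(v)$ is nonexpansive and has speed at most $1$, just like a gradient step. The next lemma adapts to explicit steps the error analysis of implicit schemes by Rulla (1996) and Nochetto, Savaré, and Verdi (2000).

**Lemma 2.** *Replace each step with index in a set $I$ by gradient flow of the same duration, and call the new output $v$. Then*

$$\|w^\alpha-v\|^2\le\sum_{t\in I}\alpha_t^2\big(\|g_t\|^2-\|g_{t+1}\|^2\big),$$

*where the $g_t$ are the gradients of the original run.*

*Proof.* Steps outside $I$ do not increase the distance between the runs. During a step $t\in I$, let $w(r)=w_t-rg_t$ and let $v(r)$ be the flow, for $0\le r\le\alpha_t$. Convexity at $v(r)$ and at $w_t$ yields

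$$\frac12\frac{d}{dr}\|w(r)-v(r)\|^2=\langle\nabla R_S(v(r))-g_t,\,w(r)-v(r)\rangle\le R_S(w(r))-R_S(w_t)+r\|g_t\|^2.$$

The right side is convex in $r$, vanishes at $0$, and has derivative $\langle g_t-g_{t+1},g_t\rangle$ at $\alpha_t$. It is therefore at most $r\langle g_t-g_{t+1},g_t\rangle$. Integrate and apply (3). □

**Lemma 3.** *Suppose that $\tau\le n^2$ and $1\le k\le n$. There is a set $\mathcal N_k$ of schedules with horizon $\tau$, independent of the data, with $\log|\mathcal N_k|\le Ck\log^2n$ and*

$$\min_{\alpha'\in\mathcal N_k}\|w^\alpha-w^{\alpha'}\|\le C\hat D/k\qquad\text{for every }S\text{ and every schedule }\alpha.$$

*Proof.* Let $\delta=\tau/n^5\le n^{-3}$, and identify step $t$ with the time interval $[\tau_t,\tau_{t+1}]$. We modify the run in four stages. By nonexpansiveness, an error made in one interval does not grow afterward.

1. Replace every step with $\alpha_t\le\tau_t/k$ by flow. By Lemma 2, summation by parts and (4), the squared error is at most
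$$\frac1{k^2}\sum_t\tau_t^2\big(\|g_t\|^2-\|g_{t+1}\|^2\big)\le\frac1{k^2}\sum_t(\tau_{t+1}^2-\tau_t^2)\|g_{t+1}\|^2\le\frac{\hat D^2}{k^2}.$$

2. Replace all steps contained in $[0,\delta]$ by flow, with total error at most $2\delta$. Each surviving step has $\tau_{t+1}>(1+1/k)\tau_t$, and at most one starts before time $\delta$. So at most $M=1+10k\log n$ steps survive.

3. Trim each surviving interval to its largest subinterval with endpoints in $\delta\mathbb Z$, and use flow on the trimmed parts. If the interval contains no grid cell, replace all of it by flow. The time changed per interval is at most $2\delta$, so the error is at most $4\delta$ per interval.

4. Replace the flow on each remaining grid cell by one step of size $\delta$. Lemma 2, applied to the resulting schedule, bounds the total error by $\delta$.

The last three errors sum to at most $(4M+3)\delta\le C/n\le C\hat D/k$. The final schedule is specified by at most $2M$ grid points, so there are at most $(n^5+2)^{2M}$ possibilities. □

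### Generalization Error Analysis

Tail bounds based on uniform stability charge at least $\gamma\nu$ for failure probability $e^{-\nu}$. That is too much for a union bound over $\mathcal N_k$. The next lemma replaces $\gamma$ by $\gamma^2$ in the relevant term.

**Lemma 4.** *Fix a schedule $\alpha$ and $\nu\ge1$. With probability at least $1-2ne^{-\nu}$,*

$$\mathcal E(w^\alpha)\le C\Big(\frac{\hat D^2}{\tau}+\gamma^2\nu\log n+\frac{\hat D\nu}{n}\Big).$$

*Proof.* Write $w=w^\alpha$. Let $J$ be a uniformly random set of $m\le n/2$ sample positions, and let $w^J$ be the output of the same schedule on $S\setminus J$. We have

$$R_S-R_{S\setminus J}=\frac m{n-m}(R_J-R_S).$$

The iterates $w_t$ do not depend on $J$, so $\mathbb E_J\|\nabla R_J(w_t)-\nabla R_S(w_t)\|^2\le1/m$. Nonexpansiveness of the steps on $R_{S\setminus J}$ now gives, for every $S$,

$$\mathbb E_J\|w-w^J\|\le\sum_t\alpha_t\,\mathbb E_J\|\nabla R_S(w_t)-\nabla R_{S\setminus J}(w_t)\|\le2\gamma\sqrt m. \tag{5}$$

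Put $\phi=\sqrt{2b}$. Since $b(\cdot;x)$ is nonnegative and $1$-smooth, $\|\nabla b\|^2\le2b$, and so $\phi(\cdot;x)$ is $1$-Lipschitz. For integers $0\le j\le\log_2n$, define

$$r_j=8\gamma2^j,\qquad m_j=\min\{4^j,\lfloor n/2\rfloor\},$$

$$p_j=\Pr_x[\phi(w;x)>3r_j],\qquad \hat p_j=\tfrac1n\#\{i:\phi(w;x_i)>r_j\}.$$

Take $|J|=m_j$. Let $p'=\Pr_x[\phi(w^J;x)>2r_j]$, and let $Y$ count the $i\in J$ with $\phi(w^J;x_i)>2r_j$. Given $J$ and $S\setminus J$, the count $Y$ is binomial with parameters $m_j$ and $p'$. Hence $\mathbb E\exp(m_jp'/2-Y)\le1$.

Now fix $S$. By (5) and Markov's inequality, the following two events hold together with probability at least $1/2$ over $J$:

$$\|w-w^J\|\le r_j,\qquad \#\{i\in J:\phi(w;x_i)>r_j\}\le4m_j\hat p_j.$$

They imply $p'\ge p_j$ and $Y\le4m_j\hat p_j$. Therefore $\mathbb E_S\exp(m_j(p_j/2-4\hat p_j))\le2$. By Markov's inequality and a union bound, with probability at least $1-2ne^{-\nu}$,

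$$p_j\le8\hat p_j+2\nu/m_j\qquad\text{for all }j. \tag{6}$$

Since $\phi(w;x)\le\|w-w_*\|\le2n\gamma$, these levels cover the whole range of $\phi$. Thus

$$2\mathcal E(w)=\mathbb E_x\phi(w;x)^2\le9r_0^2+36\sum_jr_j^2p_j.$$

We also have $\phi(w;x)^2\le4\|w-w_*\|\le8\hat D$, so only levels with $r_j^2\le\hat D$ contribute. Over those levels,

$$\sum_jr_j^2\hat p_j\le\frac83B_S(w),\qquad \sum_j\frac{r_j^2}{m_j}\le\sum_j\Big(64\gamma^2+\frac{3r_j^2}n\Big)\le C\Big(\gamma^2\log n+\frac{\hat D}n\Big).$$

Apply (6) and Lemma 1. □

### Expected Risk Analysis

**Theorem 2.** *With the supremum taken over all schedules with horizon $\tau$,*

$$\mathbb E\sup_\alpha\mathcal E(w^\alpha)\le C\Big(\frac{D^2}\tau+\min\Big\{1,\frac{D^2\log^2n}{k_*^2}\Big\}\Big).$$

*Proof.* Smoothness and $\|\nabla R(v)\|^2\le2\mathcal E(v)$ give

$$\mathcal E(w)\le2\mathcal E(v)+\|w-v\|^2. \tag{7}$$

By Lemma 2, every output lies within distance $1$ of the gradient flow at time $\tau$. It is therefore within distance $2$ of the output of any one fixed schedule. Then (2) and (7) give the bound $5D^2/\tau+4$.

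It remains to prove the bound with the second term of the minimum. If $\tau>n^2$, then $D^2/\tau\ge\tau/n>1$ and the first bound suffices. Otherwise, take

$$k=\lceil k_*/\log n\rceil,\qquad \nu=\log(2n^2|\mathcal N_k|)\le Ck_*\log n.$$

With probability at least $1-1/n$, Lemma 4 holds for all of $\mathcal N_k$. On that event, Lemma 3 and (7) give

$$\sup_\alpha\mathcal E(w^\alpha)\le C\Big(\frac{\hat D^2}\tau+\gamma^2k_*\log^2n+\frac{\hat Dk_*\log n}n+\frac{\hat D^2\log^2n}{k_*^2}\Big).$$

Take expectations, using $\mathbb E\hat D^2\le2D^2$, $\gamma^2k_*=D^2/k_*^2$, and $k_*\log n\le Ck_*^{3/2}=CDn/\tau$. The excess risk never exceeds $2\tau$, so the failure event contributes at most $2\tau/n\le2D^2/\tau$. □

**Remark 1.** At the standard horizon, Theorem 2 gives $O(LD/\sqrt n)$ with no logarithmic factor whenever $\kappa\le n^{1/6}/\log^2n$ or $\kappa\ge\sqrt n$.

## A Matching Lower Bound

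This section shows that one simple rule attains the upper bound, up to logarithms.

**Definition 2.** The *digit rule of length $H$* begins with $H$ pairs of steps. The $k$-th pair is $(\frac12,1)$ if the $k$-th binary digit of the fractional part of $nR_S(w_0)$ is $1$, and is $(1,\frac12)$ otherwise. Dyadic numbers are read in their terminating expansion. A fixed schedule covers the remaining time $\tau-3H/2$.

The data affect only the order of the steps, and every step is nonexpansive.

**Theorem 3.** *Under (1), there are a learning problem and a length $H$ for which the digit rule has expected excess risk at least $c_0(D^2/\tau+\Psi/\log n)$.*

The proof occupies the rest of this section. It suffices to obtain each of the two terms on a separate problem. We use the function

$$h_a(z)=\int_0^z\min\{a,\max\{r/4,0\}\}\,dr.$$

It is convex and $\frac14$-smooth. It vanishes for $z\le0$, equals $z^2/8$ on $[0,4a]$, and has slope $a$ beyond $4a$.

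For the first term, take the one-dimensional loss $h_a(D-w)$ with $a=D/(8\tau)$. Every schedule ends at some $w\le D/8$. Since $h_a(z)\ge a(z-2a)$, the excess risk is at least $D^2/(16\tau)$.

If $\tau\le\max\{D^2,k_*^2\}$, then $\Psi\le D^2/\tau$ and we are done. So assume $\tau>\max\{D^2,k_*^2\}$. Then $\tau>Dk_*$, which gives $k_*^{3/2}=Dn/\tau<n/k_*$. Hence

$$n^{1/3}\le k_*<n^{2/5},\qquad\tau>k_*^2. \tag{8}$$

### Encoding the Sample

Let $N=n^2$, and let $x=(i,\xi)$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$. Call a sample *regular* if its $n$ indices $i$ are distinct. This has probability at least $1/2$. Choose a prime $p\in(2N,4N)$ and put

$$\ell=\lceil\log_2(np)\rceil,\qquad q=\lceil k_*/\ell\rceil,\qquad H=q\ell.$$

For large $n$, (8) gives

$$k_*\le H\le2k_*,\qquad H\ge64,\qquad 3H\le\tau,\qquad 24H^2\le n.$$

For $1\le j\le q$, let $\pi_j(i,\xi)\in\{0,\dots,p-1\}$ be the residue of $\xi/(i+j)$ modulo $p$. Define $\chi(x)=\sum_j2^{-j\ell}\pi_j(x)$. Each integer $\sum_{x\in S}\pi_j(x)$ is below $2^\ell$, so the first $H$ binary digits of $\sum_{x\in S}\chi(x)$ list these $q$ integers.

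Write those digits as $\sigma(S)\in\{\pm1\}^H$, with $+1$ for the digit $1$. Let $z(S)=\sum_{(i,\xi)\in S}\xi e_i\in\mathbb R^N$, and define the code

$$\mathcal C=\{(z(S),\sigma(S)):S\text{ regular}\}.$$

The following is the usual distance bound for codes built from Cauchy matrices (Roth and Seroussi 1985).

**Lemma 5.** *Distinct $c,c'\in\mathcal C$ satisfy $\|c-c'\|^2\ge q$.*

*Proof.* Write $c=(z,\sigma)$ and $c'=(z',\sigma')$. Since $z$ determines $\sigma$, the vectors $z$ and $z'$ differ in some number $e\ge1$ of coordinates. Over $\mathbb F_p$, the rational function $\sum_i(z_i-z_i')/(i+X)$ is nonzero, and its numerator has degree at most $e-1$. It therefore vanishes at no more than $e-1$ of the points $X=1,\dots,q$. So at least $q-e+1$ of the listed integers differ, and $\sigma,\sigma'$ differ in at least that many places. □

### The Loss Function

The model is $w=(s,v,y,u)\in\mathbb R\times\mathbb R^H\times\mathbb R^N\times\mathbb R^{\mathcal C}$. The coordinate $s$ acts as a clock, $v$ records the order of the steps, and $y$ records the sample. The block $u$ will be harmless on the sample and harmful elsewhere. Set

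$$\rho=\tfrac15\min\{1,D/H\},\qquad \varepsilon=H^{-1/2},\qquad a=\varepsilon\rho/20,\qquad A=a/4.$$

Note that $A\le D/(400H^{3/2})\le\gamma/400$. Let $m_k=3k/2-3/4$ be the time halfway through the $k$-th pair of steps, and define

$$s^0(\theta)=\rho\theta+\varepsilon a\sum_{j=1}^H\min\{\theta,m_j\},\qquad \bar v_k=a(m_k+\tfrac12),$$

$$G(s,v)=h_\rho(2\rho H-s)+\sum_{k=1}^Hh_a\Big(\varepsilon\big(s^0(m_k)-s\big)+am_k-v_k\Big).$$

For $c=(z,\sigma)\in\mathcal C$, put

$$\Lambda_c(w)=\langle z,y\rangle+\langle\sigma,v-\bar v\rangle-\sqrt q\,u_c,\qquad \mathcal K=\big\{w:\Lambda_c(w)\le(\tfrac34n+H)A\ \text{ for all }c\in\mathcal C\big\}.$$

Let $u_{-i}$ be the restriction of $u$ to the codewords with $z_i=0$. The loss at $x=(i,\xi)$ is

$$f(w;x)=\chi(x)+G(s,v)-G(0,0)-\frac{nA}{\tau}\xi y_i+h_{1/4}\big(\operatorname{dist}(w,\mathcal K)\big)+h_{1/4}\big(\|u_{-i}\|\big). \tag{9}$$

**Lemma 6.** *The loss (9) is convex, $1$-Lipschitz and $1$-smooth. The point $w_*=(2\rho H,\bar v,0,0)$ minimizes $R$ and has norm at most $D$. Moreover, $\mathcal E(w)\ge\mathbb E_i\,h_{1/4}(\|u_{-i}\|)$.*

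*Proof.* The map $(s,v)\mapsto(\varepsilon s+v_k)_k$ has squared norm $2$. Hence $G$ is convex and $\frac34$-smooth, with Lipschitz constant at most $\rho+a\sqrt{2H}\le\frac14$.

Each of the last two terms of (9) is a Moreau envelope of one quarter of the distance to a convex set. Each is therefore convex, $\frac14$-Lipschitz and $\frac14$-smooth. The linear term has slope $A/\gamma\le\frac14$. Since $G$ and the last term use disjoint coordinates, the total smoothness is at most $\frac34+\frac14$.

The linear term has mean zero. Up to a constant, $R$ is thus a sum of three nonnegative terms. All three vanish at $w_*$, because $s^0(m_k)\le1.05\rho m_k\le2\rho H$, $\bar v_k\ge am_k$ and $\Lambda_c(w_*)=0$. Finally, $\|w_*\|\le2\rho H+\frac32aH^{3/2}\le3\rho H\le D$. □

### Recording the Schedule

Fix a regular sample with codeword $c=(z,\sigma)$. Since $\sum_k\bar v_k\le6AH^2\le nA/4$, the origin lies in $\mathcal K$. Hence $nR_S(0)=\sum_{x\in S}\chi(x)$, and the digit rule reads $\sigma$.

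We now index iterates by their elapsed time $\theta$. Every iterate time is at distance at least $\frac14$ from every $m_k$. The first iterate time after $m_k$ is

$$\theta_k=m_k+\tfrac12+\tfrac14\sigma_k.$$

**Lemma 7.** *At every iterate time $\theta\le3H/2$,*

$$v_k=a\min\{\theta,\theta_k\},\qquad s=\rho\theta+\varepsilon\sum_kv_k,\qquad y=\frac{A\theta}\tau z,\qquad u=0.$$

*In particular, $v=\bar v+A\sigma$ at time $3H/2$.*

*Proof.* The formulas hold at $\theta=0$. Suppose that they hold at the current iterate. For every $c'\in\mathcal C$,

$$\Lambda_{c'}(w)\le nA\theta/\tau+\|v-\bar v\|_1\le nA/2+6AH^2\le3nA/4.$$

So the last two terms of (9) have zero gradient. Also $s\le1.05\rho\theta\le2\rho H-4\rho$, so the first term of $G$ has slope $\rho$.

Next, $0\le s-s^0(\theta)\le\varepsilon aH$. If $\theta<m_k$, then $\theta\le m_k-\frac14$, and the argument of the $k$-th term $h_a$ is at least $\varepsilon\rho/4-\varepsilon^2aH=4a$. That term then has slope $a$. If $\theta>m_k$, then $s\ge s^0(m_k)$ and $v_k\ge am_k$, so its slope is zero.

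During the next step, $v_k$ therefore grows at rate $a\mathbf 1[\theta<m_k]$. The clock $s$ grows at rate $\rho$ plus $\varepsilon$ times the sum of these rates, and $y$ moves with velocity $Az/\tau$. This preserves the formulas. □

### Decoding the Sample

Let $M=n+H+q\le2n$, which is $\|\nabla\Lambda_c\|^2$. Suppressing the coordinate $s$, define the point $W(\theta,\eta)$ by

$$y=(A\theta/\tau-\eta)z,\qquad v=\bar v+(A-\eta)\sigma,\qquad u=\eta\sqrt q\,e_c.$$

Increasing $\eta$ moves this point along $-\nabla\Lambda_c$. For $\theta\le\tau$, put

$$\eta^*(\theta)=\frac{nA}M\max\Big\{\frac\theta\tau-\frac34,\,0\Big\}\le\frac A4.$$

**Lemma 8.** *For $0\le\eta\le\eta^*(\theta)$, the projection of $W(\theta,\eta)$ onto $\mathcal K$ is $W(\theta,\eta^*(\theta))$.*

*Proof.* If $\theta\le3\tau/4$, then $\eta=0$ and every $\Lambda_{c'}$ is at most $nA\theta/\tau+HA$. So the point is already in $\mathcal K$.

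Otherwise, $W(\theta,\eta^*(\theta))$ is the projection onto the halfspace of $c$, and it suffices to check the other constraints there. At that point the coefficients $A\theta/\tau-\eta^*(\theta)$ and $A-\eta^*(\theta)$ are both at least $3A/4$. For $c'=(z',\sigma')\ne c$, equality of norms gives $\langle z-z',z\rangle=\frac12\|z-z'\|^2$, and likewise for $\sigma$. By Lemma 5,

$$\Lambda_c-\Lambda_{c'}\ge\frac{3A}8\|c-c'\|^2-\eta^*(\theta)q\ge\frac{3Aq}8-\frac{Aq}4>0.\qquad□$$

*Proof of Theorem 3.* We claim that every iterate from time $3H/2$ onward has the form $W(\theta,\eta)$ with

$$\eta\ge0,\qquad 0\le\eta^*(\theta)-\eta\le4A/\tau. \tag{10}$$

Lemma 7 gives this at time $3H/2$, with $\eta=0$. Suppose that it holds at the current iterate. We examine the nonlinear terms of (9).

- The clock never decreases, and $v_k\ge\bar v_k-A\ge am_k$. So $G$ no longer acts on $v$.
- Every training index $i$ has $z_i\ne0$, so $u_{-i}=0$. The last term has zero gradient on the sample.
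- By Lemma 8, the distance to $\mathcal K$ is at most $4A\sqrt M/\tau\le1$. The distance term therefore has gradient $\frac14(\eta^*(\theta)-\eta)\nabla\Lambda_c$.

A step of size $\alpha\le1$ thus leads to $W(\theta+\alpha,\eta^+)$, where $\eta^+=\eta+\frac\alpha4(\eta^*(\theta)-\eta)$. The function $\eta^*$ is nondecreasing and $(A/\tau)$-Lipschitz, so

$$0\le\eta^*(\theta+\alpha)-\eta^+\le\Big(1-\frac\alpha4\Big)\frac{4A}\tau+\frac{\alpha A}\tau=\frac{4A}\tau.$$

This proves (10).

At the final time, $\eta\ge A/8-4A/\tau\ge A/16$. A fresh index $i$ has $z_i=0$ with probability $1-1/n$, and in that case $\|u_{-i}\|=\eta\sqrt q\le1$. Lemma 6 gives

$$\mathcal E(w)\ge\Big(1-\frac1n\Big)\frac{\eta^2q}8\ge\frac{A^2q}{4096}=\frac{\rho^2}{4096\cdot6400\,\ell}.$$

Finally, $\rho^2\ge\Psi/100$, $\ell=O(\log n)$, and the sample is regular with probability at least $1/2$. □

**Remark 2.** If fair coins chose the order of each pair, (2) would apply to this same problem. The additional risk is caused entirely by drawing the order from the training loss.

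## Extensions

This section gives two ways to keep the optimal rate at every level of smoothness.

### Regularization

A standard argument shows that weight decay erases the schedule. Let $\mu=1/(D\sqrt n)$, and run gradient descent on $R_S(w)+\frac\mu2\|w\|^2$ with steps at most $1/(1+\mu)$ and horizon at least $\mu^{-1}\log n$.

A step of size $\alpha$ contracts toward the regularized minimizer $w_\mu$ by a factor $1-\alpha\mu$, and $\|w_\mu\|\le1/\mu$. Every schedule therefore ends within $D/\sqrt n$ of $w_\mu$. This minimizer has uniform stability $2/(\mu n)$ and satisfies $R_S(w_\mu)\le R_S(w_*)+\mu D^2/2$ (see Bousquet and Elisseeff 2002). So every adaptive rule has expected excess risk $O(D/\sqrt n)$.

### Loss-Normalized Learning Steps

The digit rule is discontinuous in the training loss. ERMMA's normalization, once clipped, is Lipschitz in it, and this is enough for stability. Here the number of steps is fixed and the horizon may depend on the data.

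**Theorem 4.** *Assume also that $f\ge0$ and $f(0;x)\le F_0$. Run $T$ steps with $\alpha_t=l_t(R_S(w_t))$, where the functions $l_t:[0,\infty)\to[\lambda,1]$ are fixed and $K$-Lipschitz, and $\lambda>0$. With $Q=KF_0/\lambda$, the algorithm has uniform stability at most $(2+5Q)e^{2Q}\,T/n$.*

*Proof.* Let primes denote the run on a sample $S'$ that differs from $S$ in one example, and put $\Delta_t=\|w_t-w_t'\|$. The descent inequality gives $\sum_{t<T}\|g_t\|^2\le2F_0/\lambda$, and hence

$$\sum_{t<T}\|g_t\|\le P:=\sqrt{2F_0T/\lambda}.$$

The same holds for the primed run. Both runs thus stay in the ball of radius $P$, where $|R_S-R_{S'}|\le(F_0+2P)/n$. By convexity,

$$|\alpha_t-\alpha_t'|\le K\Big(\max\{\|g_t\|,\|g_t'\|\}\,\Delta_t+\frac{F_0+2P}n\Big).$$

Compare the two updates at a common step size, namely that of the run with the larger gradient. Nonexpansiveness gives

$$\Delta_{t+1}\le\Delta_t+\frac2n+|\alpha_t-\alpha_t'|\min\{\|g_t\|,\|g_t'\|\}\le\big(1+K\|g_t\|\|g_t'\|\big)\Delta_t+\frac{2+K(F_0+2P)\|g_t\|}n.$$

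By Cauchy–Schwarz, the product of the multipliers is at most $e^{2Q}$. The additive terms sum to at most $(2T+KF_0T+2KP^2)/n\le(2+5Q)T/n$. The claim follows because the loss is $1$-Lipschitz. □

**Remark 3.** Dividing the step by the root of the training loss corresponds to $l_t(r)=\lambda\sqrt{F_0/r}$, clipped to $[\lambda,1]$. Then $Q=1/(2\lambda^3)$, and the optimization error is at most $D^2/(2\lambda T)$. For fixed $\lambda$, taking $T=\lceil D\sqrt n\rceil$ gives expected excess risk $O(D/\sqrt n)$ for every $\kappa\ge1$.

## Related Work

Uniform stability is due to Bousquet and Elisseeff (2002), and Hardt, Recht, and Singer (2016) applied it to stochastic gradient descent with predetermined steps. Chen, Jin, and Yu (2018) studied its tradeoff with optimization error. Zhang, Teng, and Zhang (2023) proved risk lower bounds for fixed steps on smooth convex losses. Among adaptive methods, Taheri and Thrampoulidis (2023) gave a stability analysis of normalized gradient descent on separable data, which is the closest precedent for Theorem 4. Wilson et al. (2017) showed that adaptive preconditioning can overfit. Their examples change the direction of the update, whereas Theorem 3 changes only the order of scalar steps.

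Data-dependent hyperparameters can be treated by combining stability with PAC-Bayes bounds (London 2017; Zhou, Lei, and Kabán 2023), or by a union bound over the tail estimates of Feldman and Vondrák (2019) and Bousquet, Klochkov, and Zhivotovskiy (2020). Those estimates are linear in $\gamma\log(1/\delta)$, where $\delta$ is the failure probability, and Dewasurendra (2026) showed that uniform stability alone cannot improve this. Even for two-valued schedules and $\kappa=1$, the union bound is vacuous at the standard horizon and gives $\tilde O(n^{-1/3})$ after early stopping. Theorem 2 gives $O(n^{-1/2})$ in that case, simultaneously for all real-valued schedules.

Several ingredients of the proofs have precedents. Lemma 4 uses the self-bounding property of smooth losses, as in Srebro, Sridharan, and Tewari (2010), and the nonnegativity of the Bregman divergence at the risk minimizer, as in Carmon, Livni, and Yehudayoff (2024). Its use of several block sizes is in the spirit of Feldman and Vondrák (2019). Directions penalized only by unseen examples appear in Shalev-Shwartz et al. (2010) and Feldman (2016). Amir, Koren, and Livni (2021) made gradient descent overfit, and Schliserman, Sherman, and Koren (2025) and Livni (2024) did so by storing the sample in the iterate and decoding it. These gradient descent constructions use nonsmooth losses and fixed steps, and (2) excludes any fixed-step analogue here. The construction above instead writes the check digits of a code into the discretization error, which moves neighboring samples far enough apart for a smooth loss to separate them.

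## Conclusion

This paper determines the worst-case expected risk of gradient descent under data-dependent learning steps, up to logarithmic factors. Nonexpansiveness of each update does not preserve the classical risk bound in general. At the standard horizon it fails by a polynomial factor exactly when $\beta D/L$ lies polynomially inside the window from $n^{1/6}$ to $n^{1/2}$. Weight decay or a Lipschitz dependence on the training loss restores the optimal rate. The results concern full gradients, convex losses and steps at most $1/\beta$, and the lower bound uses exponential dimension. We leave open the case of steps up to $2/\beta$, the smallest dimension that suffices, and the exact logarithmic factors.
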